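# Myopic Coding on Gaussian Relay Lines with Arbitrary Spacing and Node Failures

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study Gaussian multiple relay channels whose nodes lie at arbitrary known positions on a line, with equal power constraints, phase-aligned gains and path loss exponent $\eta\ge2$. We consider all codes that rely only on links of at most $k$ hops. For large $k$ this is unrestricted, or omniscient, coding. For $\eta\ge3$, we give an explicit formula for the low-power capacity of every such channel, accurate to a factor $k^{o(1)}$ uniformly in the number of nodes and their positions. For $2\le\eta<3$, the formula can be too large by a factor $k^{2(3-\eta)/3+o(1)}$, and by no more.

We then let relays fail on a line of $L$ equally spaced nodes. Under independent failures, the low-power capacity is, with probability close to one, $\min\{1,\min(k,\ln L)^{\kappa}/(\ln L)^{\eta}\}$ up to a factor $(\ln L)^{o(1)}$, where $\kappa=\min\{3,1+2\eta/3\}$. For $2\le\eta<3$, the omniscient low-power capacity stays bounded away from zero under arbitrary failures, provided that order $r^\alpha$ nodes survive within every distance $r$ of each terminal for some $\alpha>3\eta/(3+2\eta)$. This exponent cannot be lowered.

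## I. Introduction

### A. Multiple Relay Channels and Local Cooperation

The decode-forward and compress-forward strategies of Cover and El Gamal [3] were carried over to many relays by Xie and Kumar [4] and by Kramer, Gastpar and Gupta [5]. Ong and Motani [1], [2] asked how much is lost when each node cooperates only with nodes a few hops away. They called this *myopic coding* and compared it with omniscient decode-forward. In small Gaussian examples, two hops were nearly enough at low power. They also proved that myopic rates do not vanish on long lines of equally spaced nodes.

Their benchmark is an achievable rate rather than the capacity, and general capacity approximations say little about large networks at low power. With $T$ nodes, the additive gaps in [6], [7] grow at least linearly in $T$. The multiplicative gap in [6] is quadratic in the maximum degree, which here is $T-1$. Niesen and Diggavi [8] obtained a polylogarithmic factor for the two-hop diamond network.

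### B. Irregular Spacing and Node Failures

One motivation given in [1] for myopic coding is robustness to node failure. Failures, however, destroy the equal spacing on which the large-network analysis rests. If relays fail independently on a line of $L$ nodes, gaps of length of order $\ln L$ appear. For $\eta>2$, even omniscient decode-forward then has a vanishing rate (Section V). Dousse, Franceschetti and Thiran [9] studied related questions for a single flow in a random network.

We therefore ask what rate a given irregular line supports under any coding strategy, and how that rate depends on the view of its nodes.

### C. Contributions

Throughout, the nodes lie at known positions $x_1<\dots<x_T$ and have equal power, the gains are real and positive, and $\eta\ge2$. Let $c_k$ be the capacity per unit power with a $k$-hop view, as the power tends to zero. Define

$$
M_k=\min_{1\le t<T}\ \max_{\substack{1\le a\le\min(k,t)\\ 1\le b\le\min(k,T-t)}}\ \frac{a^2b}{(x_{t+b}-x_{t-a+1})^{\eta}},
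\qquad \kappa=\min\Big\{3,\ 1+\frac{2\eta}{3}\Big\}. \tag{1}
$$

We first prove that, uniformly over all lines,

$$
k^{\kappa-3-o(1)}M_k\ \le\ c_k\ \le\ k^{o(1)}M_k .
$$

For $\eta\ge3$ this determines $c_k$ up to a subpolynomial factor. We next show that the exponent $\kappa-3$ is best possible for $2\le\eta<3$. The converse used here shows that weakly connected nodes can neither transmit nor receive as a full antenna array.

We then treat failures. In free space ($\eta=2$), a view of $(\ln L)^{6/7+o(1)}$ hops is necessary and sufficient to keep $c_k$ from vanishing under independent failures. Under arbitrary failures, the critical number of survivors within distance $r$ of the terminals is $r^{6/7}$.

Our codes borrow recursive clustering from the hierarchical cooperation of Özgür, Lévêque and Tse [10]. Hierarchical beamforming on a line appears in [11]. The value $\eta=3$ also occurs in Xie and Kumar's bound on the energy cost of transport [12]. Our converse uses reverse hypercontractivity as introduced by Liu, van Handel and Verdú [13] and applied to a single relay by Liu and Özgür [14]. What we add is a route construction that works for every spacing, and a many-relay converse that combines this inequality with random sampling of transmitters.

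## II. Channel Model and Notations

Node $1$ is the source of a uniform message $W$, and node $T$ is the destination. In each channel use,

$$
Y_j=\sum_{i\ne j}g_{ij}X_i+Z_j,\qquad g_{ij}=|x_i-x_j|^{-\eta/2},
$$

where the $Z_j$ are independent standard Gaussians. We set $g_{ii}=0$. All nodes, including the terminals, may transmit and receive. Each input depends on the node's past outputs, and at node $1$ also on $W$. Each node has average power at most $P$.

**Definition 1.** A sequence of codes is *$k$-hop myopic* if it meets the power constraints and has vanishing error probability whenever the gains $g_{ij}$ with $|i-j|>k$ are replaced by arbitrary values in $[0,g_{ij}]$. The supremum of the rates of such codes is $C_k(P)$.

The definition in [1] expresses the view through blocks of memory. Ours restricts only the links on which a code may rely, and the code may be designed for the given positions. For $k\ge T-1$, $C_k(P)$ is the ordinary capacity.

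Staying silent part of the time gives $C_k(\theta P)\ge\theta C_k(P)$ for $0<\theta<1$. Hence the *low-power capacity* satisfies

$$
c_k:=\lim_{P\to0}\frac{C_k(P)}{P}=\sup_{P>0}\frac{C_k(P)}{P}.
$$

An *interval* is a set of consecutive nodes. The *span* of a set is the distance between its extreme nodes. *Cut $t$* separates nodes $t$ and $t+1$. We write $\Lambda$ for the ratio of the largest to the smallest distance between neighbors, and $s=\min\{\eta,3\}$, so that $\kappa=1+2s/3$. Unless stated otherwise, the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\eta$ and a parameter $\varepsilon>0$.

## III. Achievable Rates Under Myopic Coding

We build codes from three tasks on long strings of bits.

- In a *transfer*, one node delivers its string to another.
- In a *spread*, one node delivers its string to all nodes of a set.
- In a *poll*, each node of a set holds a string, and one node learns their coordinatewise integer sum.

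A task must succeed with probability tending to one, uniformly in the data, as the strings grow. All transmissions take place on the links of Section III-A. Until Section III-D, only one link is active at a time.

The *energy* of a task at a node is the energy that node spends per bit of string length. The *load* on a cut is the number of channel uses per bit given to links with nodes on both sides of the cut. Both add when tasks are composed. We sometimes choose among finitely many schemes at random. Splitting the strings in proportion to the probabilities attains the expected energy, so we record only the expectation.

### A. Links

**Lemma 1.** Suppose that $u$ can spread to $A$ and $v$ can poll $B$. Let $D$ be the span of $A\cup B$, and let $\alpha_i\ge0$ satisfy $\sum_{i\in A}\alpha_i\ge D^{\eta/2}|B|^{-1/2}$. Then $u$ can transfer to $v$ using one spread, $O(1)$ polls, additional energy $O(\alpha_i^2)$ at each $i\in A$, and additional load $O(1)$ on the cuts spanned by $A\cup B$.

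*Proof.* If $A$ and $B$ share a node, spread the string and then poll, with all other nodes entering zeros.

Otherwise, scale the $\alpha_i$ down so that their sum equals $D^{\eta/2}|B|^{-1/2}$. After the spread, all nodes of $A$ encode the string with the same binary code of positive rate and relative distance $0.4$. Such codes exist by the Gilbert–Varshamov bound. Node $i$ sends each code symbol $40$ times as $\pm\alpha_i$. We call this transmission a *link*.

Each node of $B$ receives amplitude at least $|B|^{-1/2}$ and records the sign of its output. For later use, we allow interference of magnitude at most $\frac12|B|^{-1/2}$ from other links. Given the past, each sign is then correct with probability at least $\frac12+\frac16|B|^{-1/2}$.

Node $v$ polls the signs and takes a majority. By the Azuma–Hoeffding inequality, each decision is wrong with conditional probability at most $e^{-80/36}<1/8$. The code therefore corrects all errors with probability tending to one. ∎

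### B. Teams

**Lemma 2.** Every interval $J$ with $n$ nodes and span $\ell$ contains a random set $H$, its *team*, with

$$
|H|\gtrsim n^{s/3},\qquad \Pr(i\in H)\lesssim n^{s/3-1}.
$$

One node of $H$, its *head*, can spread to and poll $H$ using links inside $J$. The load is $O(n^\varepsilon)$, and the expected energy is $O(n^{\varepsilon-\kappa}\ell^\eta)$ at each node.

*Proof.* We first prove a deterministic claim by induction on $r$. If $n\le Q^r$ for an integer $Q\ge2$, then some set of at least $4^{-r}n$ nodes of $J$ has a head that can spread to and poll it. Only nodes of this set transmit. The load is at most $\lambda^r$ and the energy at most $\lambda^rQ^3\ell^\eta/n^s$, where $\lambda=C\ln(2n)$ and $C$ is a large constant.

The case $n=1$ is trivial. If $1<n\le Q$, split $J$ into singletons and keep them all. If $n>Q$, split $J$ into $Q$ intervals of nearly equal size and keep those of span at most $2\ell/Q$. At least half are kept, and each has between $n/(2Q)$ and $Q^{r-1}$ nodes. Since $\eta\ge s$, each kept part satisfies

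$$
\frac{(\text{span})^\eta}{(\text{size})^s}\le 2^{\eta+3}\frac{\ell^\eta}{n^s}.
$$

Apply the induction hypothesis to the kept parts. The union of the resulting sets has at least $4^{-r}n$ nodes. Join consecutive heads in both directions by Lemma 1, using equal amplitudes with $\alpha_i^2\le64^rQ^3\ell^\eta/n^3$.

A spread passes the string along this chain of heads. A poll passes back running sums of $O(\ln 2n)$ bits. Each part and each cut is involved in $O(1)$ of the new links, so the claim follows. Taking $r=\lceil4/\varepsilon\rceil$ and $Q=\lceil n^{1/r}\rceil$ gives a constant fraction of $J$, load $O(n^\varepsilon)$ and energy $O(n^{\varepsilon-s}\ell^\eta)$.

Now put $m=\lceil n^{s/3}\rceil$, and take $\lfloor n/m\rfloor$ disjoint subintervals of $m$ nodes each. At least half have span at most $4\ell m/n$. Choose one of these uniformly and apply the claim to it. A node is used with probability $O(m/n)$. When used, it spends

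$$
O\big(m^{\varepsilon-s}(\ell m/n)^\eta\big)=O(n^{\varepsilon-s}\ell^\eta).
$$

The product of these two bounds is $O(n^{\varepsilon-\kappa}\ell^\eta)$. ∎

Several teams can serve as one end of a link. Let $\mathcal A$ and $\mathcal B$ be families of intervals, each interval having at most $n$ nodes and each node occurring $O(1)$ times. Let $a$ and $b$ be the sums of the interval sizes in the two families, and let $D$ be their joint span.

The teams of $\mathcal B$ together contain $\gtrsim n^{s/3-1}b$ nodes. In a poll, a node belonging to several teams enters its data only once. For each $J\in\mathcal A$, assign amplitude $\alpha|J|/|H_J|$ to the nodes of its team $H_J$, adding amplitudes where teams overlap. The total amplitude is $\alpha a$, so $\alpha^2\asymp n^{1-s/3}D^\eta/(a^2b)$ suffices in Lemma 1. Lemma 2 then gives

$$
\mathbb E\,\alpha_i^2\lesssim\alpha^2n^{1-s/3}\lesssim n^{3-\kappa}\frac{D^\eta}{a^2b}. \tag{2}
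$$

In particular, consider two intervals with sizes of order $n$ and joint span $D$. A transfer between their heads has

$$
\text{energy }O(n^{\varepsilon-\kappa}D^\eta)\quad\text{and}\quad\text{load }O(n^\varepsilon). \tag{3}
$$

### C. Routes

The maximizing $a$ and $b$ in (1) may be very different. In that case, the smaller side may be too sparse for Lemma 2 to organize at the required rate. We organize it instead with the route that already crosses its own cuts.

For bounded $k$, one-hop links give energy $O(1/M_k)$ and load $O(1)$. So let $k$ be large, and put

$$
\bar r=\lceil1/\varepsilon\rceil,\qquad Q=\lfloor(k/3)^{1/\bar r}\rfloor .
$$

Shrink the maximizers in (1) by bounded factors. For every cut $t$ we obtain intervals $A_t=[t-a_t+1,t]$ and $B_t=[t+1,t+b_t]$ whose union $J_t$ satisfies

$$
|J_t|\le Q^{\bar r},\qquad \operatorname{span}(J_t)^\eta\le a_t^2b_t/M,\qquad M\asymp M_k .
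$$

Cut $t$ has *level* $r$ if $Q^{r-1}<|J_t|\le Q^r$. Put $d_r=(Q^{3r}/M)^{1/\eta}$, so that a level-$r$ cut has $\operatorname{span}(J_t)\le d_r$. Since $k$ is large, $36d_r\le d_{r+1}$.

An *$r$-segment* is an interval whose internal cuts have level at most $r$, and which contains a terminal or has span greater than $3d_{r+1}$. The whole line is an $\bar r$-segment.

**Lemma 3.** For $0\le r\le\bar r$, every $r$-segment $[u,v]$ has a *route*: a sequence of intervals $I_1,\dots,I_m$, with teams, and a transfer from each head to the next. It has the following properties.

1. Each $I_j$ meets $[u,v]$, and consecutive intervals overlap or abut. Also $u\in I_1$ and $v\in I_m$. If $u=1$ then $I_1=\{1\}$, and if $v=T$ then $I_m=\{T\}$.
2. Each node lies in $O(1)$ of the intervals. Each interval satisfies $|I_j|\le Q^r$, $\operatorname{span}(I_j)\le36d_r$ and $\operatorname{span}(I_j)^\eta\lesssim Q^3|I_j|^3/M$.
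3. Performing every transfer once, together with one spread and one poll of every team, takes energy $O\big((\ln k)^rk^{3-\kappa+\varepsilon}Q^3/M\big)$ and load $O\big((\ln k)^rk^\varepsilon\big)$. Every link lies within $k$ hops and uses only nodes within distance $d_{r+1}$ of $[u,v]$.

*Proof.* A $0$-segment is a single node, which is its own route. For $r\ge1$, the level-$r$ cuts divide $[u,v]$ into pieces. *Keep* a piece if it contains a terminal or has span greater than $3d_r$. Kept pieces are $(r-1)$-segments, so they have routes. If there is no level-$r$ cut, we are done.

*1) Zones.* Group the level-$r$ cuts into maximal runs with no kept piece between them. The *zone* of a run is the union of its intervals $J_t$ and of the adjacent pieces that were not kept. Each zone is an interval. Zones are disjoint, because each extends at most $d_r$ into a kept piece.

Every real point between the ends of a zone is within $4d_r$ of all nodes of some $J_t$ in that zone. Hence each window of length $8d_r$ inside the zone holds more than $Q^{r-1}$ nodes. It follows that any set of at most $4Q^{r-1}$ consecutive nodes of the zone has span less than $36d_r$.

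Divide the zone into blocks of between $Q^{r-1}$ and $2Q^{r-1}$ nodes. Let $t^-$ and $t^+$ be the first and last cuts of the run. Put $z^-=t^-$ if the piece to the left is kept, and $z^-=u$ otherwise. Put $z^+=t^++1$ if the piece to the right is kept, and $z^+=v$ otherwise.

List in order the blocks that meet $[z^-,z^+]$. Prepend $J_{t^-}$ if the left piece is kept, and append $J_{t^+}$ if the right piece is kept. These intervals satisfy property 2. Join consecutive heads using (2), for which $D^\eta/(a^2b)\lesssim Q^3/M$.

*2) Entering a kept piece.* Suppose that a kept piece follows the level-$r$ cut $t$ and has route $I_1,\dots,I_m$. The piece contains $B_t$, because it contains $T$ or has span greater than $3d_r$. Let $p$ be the first index with $t+b_t\in I_p$. By property 1, the intervals $I_1,\dots,I_p$ all meet $B_t$ and together cover it. The head of $I_p$ can poll all their teams by passing running sums along the route.

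Use (2) with $\mathcal A=\{J_t\}$ and $\mathcal B=\{I_1,\dots,I_p\}$. Here $a>Q^{r-1}$ and $b\ge b_t$. Moreover,

$$
\operatorname{span}(J_t)^\eta\le Q^{2r}b/M,\qquad
\operatorname{span}(I_j)^\eta\lesssim Q^3|I_j|^3/M\le Q^{2r+1}b/M .
$$

Every $I_j$ in $\mathcal B$ meets $J_t$, so $D^\eta/(a^2b)\lesssim Q^3/M$. This gives a transfer from the head of $J_t$ to that of $I_p$.

*3) Leaving a kept piece.* Suppose that the level-$r$ cut $t'$ follows the piece. As above, the piece contains $A_{t'}$. Let $q$ be the last index for which $I_q$ contains the first node of $A_{t'}$. Then $I_q,\dots,I_m$ all meet $A_{t'}$ and cover it. The head of $I_q$ can spread to their teams along the route.

Use (2) with $\mathcal A=\{I_q,\dots,I_m\}$ and $\mathcal B=\{J_{t'}\}$. Now $a\ge a_{t'}$ and $b>Q^{r-1}$, and every interval involved has $(\text{span})^\eta\lesssim a^2Q^{r+2}/M$. Again $D^\eta/(a^2b)\lesssim Q^3/M$.

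*4) Assembly.* Set $p=1$ for a piece that is not entered, and $q=m$ for a piece that is not left. If a piece is both entered and left, $B_t$ and $A_{t'}$ are more than $d_r$ apart. No interval of its route meets both, so $p<q$.

Concatenate the zone lists and the shortened routes $I_p,\dots,I_q$. Property 1 holds by construction. Each node is within distance $2d_r$ of only $O(1)$ kept pieces, which gives the bounded overlap in property 2.

For the same reason, each node and cut is involved in $O(1)$ earlier routes and $O(1)$ new links. Each earlier route is used $O(\ln k)$ times, the logarithm coming from the running sums. By Lemma 2 and (2), each new team or link adds energy $O(k^{3-\kappa+\varepsilon}Q^3/M)$ and load $O(k^\varepsilon)$.

Each new link lies within $3Q^r\le k$ consecutive nodes. Each new interval meets $[u,v]$ and has span at most $d_{r+1}$. This proves property 3. ∎

Apply Lemma 3 to the whole line and rescale $\varepsilon$. We obtain a $k$-hop transfer from node $1$ to node $T$ with energy $O(k^{3-\kappa+\varepsilon}/M_k)$ and load $O(k^\varepsilon)$.

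### D. Scheduling and Achievable Rates

Suppose that a transfer from $1$ to $T$ has energy at most $E$, load at most $\tau$, and links within $k$ hops. With one link active at a time, longer links have no effect. At small $P$ there is enough time for this schedule, so $c_k\ge1/E$.

For $\eta>2$, links can also run concurrently. Classify them by the powers of two $d$ and $b$ for which $d\le D<2d$ and $b\le|B|<2b$. There are $O(\ln(2k)\ln(2k\Lambda))$ classes, which we serve in turn. Within a class, assign each link to a point of $d\mathbb Z$ between its extreme nodes. The links assigned to one point need at most $2\tau$ channel uses per bit.

Activate every $\nu$-th point at once, with one link per point, and cycle through the $\nu$ offsets. The interference at a receiver has magnitude at most

$$
2b^{-1/2}\sum_{j\ge1}\Big(\frac{2}{j\nu-4}\Big)^{\eta/2}.
$$

For a large constant $\nu$, this is within the allowance of Lemma 1, for every choice of gains in Definition 1. Pipelining many message blocks lets us serve the links in any order. Therefore

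$$
C_k(P)\gtrsim\min\Big\{\frac PE,\ \frac1{\tau\ln(2k)\ln(2k\Lambda)}\Big\}. \tag{4}
$$

We have proved the following.

**Theorem 1.** Let $\eta\ge2$ and $\varepsilon>0$. For every line and every $k$,

$$
c_k\gtrsim k^{\kappa-3-\varepsilon}M_k .
$$

If $\eta>2$, then for every $P>0$,

$$
C_k(P)\gtrsim k^{-\varepsilon}\min\big\{Pk^{\kappa-3}M_k,\ 1/\ln(2\Lambda)\big\}.
$$

## IV. Upper Bounds and Performance Comparison

### A. The Cut-Set Bound

Set all gains beyond $k$ hops to zero. Apply the cut-set bound [15] at cut $t$, followed by $\ln(1+x)\le x$ and the triangle inequality in $L^2$. This gives

$$
c_k\lesssim\sum_{b\le k}\Big(\sum_{a\le k}(x_{t+b}-x_{t-a+1})^{-\eta/2}\Big)^2, \tag{5}
$$

where the sums run over existing nodes. At the cut that attains the minimum in (1), each inner term is at most $\sqrt{M_k}/(a\sqrt b)$. Summing and using Theorem 1 yields our main estimate.

**Theorem 2.** Let $\eta\ge2$ and $\varepsilon>0$. For every number of nodes, every placement on a line and every $k$,

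$$
k^{\kappa-3-\varepsilon}M_k\ \lesssim\ c_k\ \lesssim\ (1+\ln k)^3M_k .
$$

If $\eta\ge3$, then $c_k=k^{o(1)}M_k$, and $C_k(P)=k^{o(1)}PM_k$ for all $P\le1/(M_k\ln2\Lambda)$.

For $\eta\ge3$, taking $k=T$ gives the unrestricted low-power capacity to within a factor $T^{o(1)}$.

### B. A Bound for Weakly Connected Nodes

The bound (5) lets the nodes on each side of a cut cooperate for free. We now charge for that cooperation.

Fix a cut $t$ with gap $\Delta=x_{t+1}-x_t$. Let $\mathcal K$ be the set of nodes with indices in $(t-2k,t+2k]$. Choose $\sigma_i>0$ such that the matrix $(g_{ij}\sigma_j)_{i,j\in\mathcal K}$ has operator norm at most one, and put

$$
\Omega=\sum_{i\in\mathcal K}\sigma_i^{-2}.
$$

Fix also $0<p\le1/4$. In this subsection, information is in nats and $\|\cdot\|^2$ is summed over the whole block.

We use Borell's reverse hypercontractive inequality [16] in the following form. Let $Z,Z'$ be independent standard Gaussian vectors, let $\varphi\ge0$ be bounded and measurable, and let $0<\rho<1$. Then

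$$
\mathbb E_{Z'}\ln\mathbb E_Z\,\varphi\big(\rho Z'+\sqrt{1-\rho^2}\,Z\big)\ \ge\ \frac{\ln\mathbb E\,\varphi(Z)^{1-\rho^2}}{1-\rho^2}.
$$

Let $\gamma$ be the standard Gaussian density, and let $\mu$ be the density proportional to $\varphi\gamma$. The right side equals $\ln\mathbb E\varphi(Z)+(1-\rho^2)^{-1}\ln\mathbb E_\mu(\mu/\gamma)^{-\rho^2}$. Jensen's inequality gives

$$
\mathbb E_{Z'}\ln\mathbb E_Z\,\varphi\big(\rho Z'+\sqrt{1-\rho^2}\,Z\big)\ \ge\ \ln\mathbb E\varphi(Z)-\frac{\rho^2}{1-\rho^2}D(\mu\|\gamma). \tag{6}
$$

*1) Public signals.* Let $\mathcal L$, $\mathcal R$ and $\mathcal F$ be the nodes with indices in $[1,t]$, $(t,t+k]$ and $(t+k,T]$, respectively. Let $\mathcal L_0=\mathcal L\cap(t-k,t]$. As Definition 1 permits, retain $g_{ij}$ when $|i-j|\le k$ or $i,j\in\mathcal L_0\cup\mathcal R$, and set all other gains to zero. Only links between $\mathcal L_0$ and $\mathcal R$ then cross the cut.

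Consider any code for these gains. Rescale so that the noise variance is $2$, and let $E$ bound each node's expected energy over the block. For $j\in\mathcal R$, define

$$
U_j=X_j+\sigma_jN_j,
$$

where the $N_j$ are independent standard Gaussians. The matrix $H=(g_{ij}\sigma_j)_{i\le T,\,j\in\mathcal R}$ has norm at most one. We may therefore write the channel noise as $HN+N'+Z'$, with independent terms $N'\sim\mathcal N(0,I-HH^{\mathsf T})$ and $Z'\sim\mathcal N(0,I)$. Nodes of $\mathcal R$ now affect other nodes only through $U$.

Let $\Theta$ consist of $N'$, $Z'_{\mathcal F}$ and any randomness used by the code. All signals in $\mathcal F$ are causal functions of $(\Theta,U)$. After subtracting a causal function of $(\Theta,U)$, each node $j\in\mathcal L\cup\mathcal R$ observes

$$
\tilde Y_j=V_j+Z'_j,\qquad V_j=\sum_{i\in\mathcal L}g_{ij}X_i .
$$

*2) Sampling.* Include each node of $\mathcal L_0\setminus\{1\}$ in a set $\mathcal S$ independently with probability $p$. This does not affect the operation of the code. We fix $\mathcal S$ and average over it at the end. Put

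$$
O=(U,\tilde Y_{\mathcal S},\hat W),\qquad \Psi=(\Theta,W,Z'_{\mathcal L\setminus\mathcal S}),
$$

where $\hat W$ is the decoded message. If $T\in\mathcal F$, we omit $\hat W$ from $O$, since $(\Theta,U)$ determines it. The pair $(\Psi,O)$ determines every $V_j$. The pair $(\Theta,O)$ determines $X_{\mathcal S}$, and hence the estimates

$$
\hat V_j=p^{-1}\sum_{i\in\mathcal S}g_{ij}X_i,\qquad j\in\mathcal R .
$$

For fixed $(\Theta,O)$ and $j\in\mathcal R$, let $\varphi_j(y)$ be the product over time of the Gaussian densities of $U_j$ given the inputs that node $j$ produces when $\tilde Y_j=y$. For $j=T$, multiply by the indicator that $y$ decodes to $\hat W$. Multiplying the causal kernels and integrating out $\tilde Y_{\mathcal R}$ gives the density

$$
\mathsf p(O\mid\Psi)=\prod_{j\in\mathcal S}\gamma(\tilde Y_j-V_j)\prod_{j\in\mathcal R}\mathbb E\,\varphi_j(V_j+Z). \tag{7}
$$

The posterior $\mu_j$ of $Z'_j$ given $(\Psi,O)$ is proportional to $\varphi_j(V_j+\cdot)\gamma$. Since the $Z'_j$, $j\in\mathcal R$, are independent of each other and of $\Psi$,

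$$
\sum_{j\in\mathcal R}\mathbb E\,D(\mu_j\|\gamma)\le I(Z'_{\mathcal R};O\mid\Psi)\le\frac{E\Omega}2+H(W). \tag{8}
$$

For the last step, compare with the law under which $U_j=\sigma_jN_j$, the kernels of $\tilde Y_{\mathcal S}$ are unchanged, and $\hat W$ is uniform.

*3) A network without the message.* Let $z$ be the midpoint of the gap. In $L^2\big((0,\infty),\lambda^{\eta/2-1}d\lambda/\Gamma(\eta/2)\big)$, put $f_i(\lambda)=e^{-\lambda|x_i-z|}$. Then $|f_i|^2\le\Delta^{-\eta/2}$, and

$$
g_{ij}=\langle f_i,f_j\rangle\qquad(i\in\mathcal L_0,\ j\in\mathcal R).
$$

At each time, draw an independent standard Gaussian $\zeta$ on the linear span of these functions. Put $\xi_j=\sqrt p\,\Delta^{\eta/4}\langle f_j,\zeta\rangle$, which has variance $\rho_j^2\le p$.

Consider the reference network in which $\tilde Y_j=Z'_j$ for $j\in\mathcal S$, and

$$
\tilde Y_j=\hat V_j+\xi_j+\sqrt{1-\rho_j^2}\,Z'_j\qquad(j\in\mathcal R).
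$$

This network is causal and does not use $W$. Its density is

$$
\mathsf q(O\mid\Theta)=\prod_{j\in\mathcal S}\gamma(\tilde Y_j)\ \mathbb E_\zeta\prod_{j\in\mathcal R}\mathbb E_Z\,\varphi_j\Big(\hat V_j+\xi_j+\sqrt{1-\rho_j^2}\,Z\Big). \tag{9}
$$

*4) Comparison.* For $j\in\mathcal R$ we have $V_j-\hat V_j=\langle f_j,w\rangle$, where

$$
w=\sum_{i\in\mathcal L_0}f_iX_i\Big(1-\frac{\mathbf 1\{i\in\mathcal S\}}p\Big).
$$

Fix $(\Psi,O)$, so that $w$ is fixed. A Gaussian change of variables and Jensen's inequality give $\ln\mathbb EF(\zeta)\ge\mathbb E\ln F(\zeta+h)-\|h\|^2/2$ for $F\ge0$. Apply this in (9) with $h=w/(\sqrt p\,\Delta^{\eta/4})$, which replaces each $\hat V_j$ by $V_j$.

The logarithm of the product is a sum. Each term involves only the marginal law of one $\xi_j$, so (6) applies to it. Comparing with (7), we obtain

$$
\ln\frac{\mathsf p(O\mid\Psi)}{\mathsf q(O\mid\Theta)}
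\le\sum_{j\in\mathcal S}\ln\frac{\gamma(\tilde Y_j-V_j)}{\gamma(\tilde Y_j)}
+\frac{\|w\|^2}{2p\Delta^{\eta/2}}
+\frac p{1-p}\sum_{j\in\mathcal R}D(\mu_j\|\gamma).
$$

Take expectations in the true network and over $\mathcal S$. The expected left side is at least $I(W;O\mid\Theta,\mathcal S)$. The first term on the right has expectation

$$
\frac p2\sum_{j\in\mathcal L_0\setminus\{1\}}\mathbb E\|V_j\|^2\le\frac{pE\Omega}2,
$$

by the operator norm bound. The sampling is independent of the inputs, so the cross terms in $\|w\|^2$ vanish on average. Thus $\mathbb E\|w\|^2\le kE\Delta^{-\eta/2}/p$. Using (8) and $p\le1/4$,

$$
I(W;O\mid\Theta,\mathcal S)\le2pE\Omega+\frac{kE\Delta^{-\eta}}{2p^2}+\frac{H(W)}3 .
$$

By Fano's inequality, the left side is at least $(1-o(1))H(W)$. Dividing by the block length and the power proves the following.

**Theorem 3.** For any line and any cut, with $\Delta$ and $\Omega$ as above and $0<p\le1/4$,

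$$
c_k\lesssim p\,\Omega+\frac{k\Delta^{-\eta}}{p^2}.
$$

### C. Tightness for Small Path Loss

Let $2\le\eta\le3$ and $1\le q\le1+1/\eta$. For a large integer $L$, put $n=\lfloor(L/3)^{1/q}\rfloor$. The *tapered line* has $T=2n$ nodes, at $\lfloor i^q\rfloor$ and $L+1-\lfloor i^q\rfloor$ for $1\le i\le n$. Its central gap is $\Delta\ge n^q$.

Number each half from its terminal. Within a half, nodes $i$ and $j$ are at distance at least $\frac12|i-j|\max(i,j)^{q-1}$. Put $\beta=\eta(q-1)\in[0,1]$ and $\sigma_i=i^{\beta/2}/(C\ln2n)$.

The entries $g_{ij}\sigma_j$ are $O\big(1/(C|i-j|\ln2n)\big)$ within a half and $O(1/(Cn))$ across the gap. For large $C$, all row and column sums are at most one, and hence so is the operator norm. Also $\Omega\lesssim n^{1-\beta}\ln^3(2n)$. Theorem 3 with $k=T$ and $p=n^{-\eta/3}/4$ gives

$$
c_T\lesssim n^{1-\beta-\eta/3}\ln^3(2n)=n^{\kappa-q\eta}\ln^3(2n). \tag{10}
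$$

Now take $q=3/\eta$, which is allowed because $\eta\ge2$. At cut $t$, choose $a=b=\min(t,T-t)$ in (1). The corresponding span is $O(a^q)$, so $M_T\gtrsim1$. Together with (10), this gives the next result.

**Theorem 4.** For $2\le\eta<3$, there are lines with arbitrarily many nodes for which, with $k=T$,

$$
c_k\lesssim k^{\kappa-3}(\ln k)^3M_k .
$$

The exponent $\kappa-3$ in Theorem 2 is therefore best possible.

## V. Myopic Coding in Large Networks with Failures

Place nodes at $1,\dots,L$ and let some relays fail permanently. The terminals survive, and the code is designed for the surviving line. Hops are counted among the $T$ survivors.

### A. Independent Failures

**Theorem 5.** Let $\eta\ge2$, and let relays fail independently with a fixed probability $p_f\in(0,1)$. Fix $\varepsilon,\delta>0$, and put $m=\min(k,\ln L)$. For all large $L$ and each $k$, with probability at least $1-\delta$,

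$$
\min\Big\{1,\frac{m^{\kappa-\varepsilon}}{(\ln L)^\eta}\Big\}\ \lesssim\ c_k\ \lesssim\ \min\Big\{1,\frac{m^{\kappa+\varepsilon}}{(\ln L)^\eta}\Big\}.
$$

The constants may also depend on $p_f$ and $\delta$. If $\eta>2$ and $P$ is fixed, the same bounds hold for $C_k(P)$, with the lower bound multiplied by $(\ln L)^{-\varepsilon}$ and with constants depending also on $P$.

*Proof.* We may assume that $\varepsilon$ is small. By a Chernoff bound, with probability tending to one, every run of at most $4\ln L$ survivors has span $O(\ln L)$. By the law of large numbers, with probability at least $1-\delta/2$, the first $j$ survivors and the last $j$ survivors have span $O(j)$ for all $j$.

Let $n$ be the largest power of two not exceeding $\max(1,m/4)$. Use (3) to pass the message through the heads of the following intervals, in order:

- the first $1,2,4,\dots,n$ survivors;
- consecutive blocks of $n$ to $2n-1$ survivors that cover the line;
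- the last $n,\dots,4,2,1$ survivors.

All links lie within $k$ hops. The load is $O(n^\varepsilon)$, and the energy is of order at most

$$
\sum_{2^i\le n}2^{i(\eta-\kappa+\varepsilon)}+n^{\varepsilon-\kappa}(\ln L)^\eta .
$$

For $\eta<3$ we have $\kappa>\eta$, so the sum is bounded. For $\eta\ge3$ it is dominated by the last term. This proves the lower bound on $c_k$. The bound at fixed $P$ follows from (4), since $\Lambda=O(\ln L)$ and the links lie within $4n$ hops.

For the upper bound, (5) at the source gives $c_k\lesssim1$. For a small constant $c>0$, any prescribed failure pattern on at most $c\ln L$ consecutive sites has probability at least $L^{-1/2}$. It therefore occurs somewhere with probability tending to one.

If $\eta\ge3$, prescribe a gap $\Delta\asymp\ln L$. Then (5) gives

$$
c_k\lesssim\sum_{b\le k}\Big(\sum_{a\le k}(\Delta+a+b-2)^{-\eta/2}\Big)^2\le k^3\Delta^{-\eta}.
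$$

For $\eta>3$, the double sum is also $O(\Delta^{3-\eta})$. These estimates and $c_k\lesssim1$ settle the case $\eta\ge3$.

If $\eta<3$ and $k>(c/6)\ln L$, the bound $c_k\lesssim1$ suffices. Otherwise put $h=\lfloor c\ln L/(6k)\rfloor$. Prescribe $2k$ survivors at spacing $h$, then a gap $kh$, then $2k$ more survivors at spacing $h$. We may take $\sigma_i=h^{\eta/2}/(C\ln2k)$, so that $\Omega\lesssim kh^{-\eta}\ln^2(2k)$. Theorem 3 with $p=k^{-\eta/3}/4$ yields

$$
c_k\lesssim k^{1-\eta/3}h^{-\eta}\ln^2(2k)\lesssim\frac{k^{\kappa}\ln^2(2k)}{(\ln L)^\eta}.
$$

Finally, $C_k(P)\le Pc_k$. ∎

Thus, for $2\le\eta<3$, the view needed for a non-vanishing low-power capacity is $(\ln L)^{3\eta/(3+2\eta)+o(1)}$ hops. For $\eta>3$, no view suffices.

We can compare this with the omniscient decode-forward rate of [4], the benchmark in [1]. In any decoding order, consider the first node beyond the largest gap. Its rate constraint counts only signals from nodes before the gap. For $\eta>2$, the rate is therefore at most of order

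$$
P\Big(\sum_{a\ge0}(\Delta+a)^{-\eta/2}\Big)^2\asymp P(\ln L)^{2-\eta}.
$$

For $2<\eta<3$, its rate per unit power vanishes, while the low-power capacity does not. For $\eta\ge3$, it falls short of capacity by a factor of at least $(\ln L)^{1-o(1)}$.

### B. Arbitrary Failures

For $0<\alpha\le1$, call a failure pattern *$(\alpha,\delta)$-dense* if, for every $r\in[1,L]$, at least $\delta r^\alpha$ nodes survive within distance $r$ of each terminal. Nothing else is assumed about where the survivors lie.

**Theorem 6.** Let $2\le\eta<3$ and $\alpha^*=3\eta/(3+2\eta)$.

1. If $\alpha>\alpha^*$, every $(\alpha,\delta)$-dense pattern has $c_T\ge c(\eta,\alpha,\delta)>0$, for every $L$.
2. If $\alpha<\alpha^*$, there exist $\delta,\theta>0$ such that, for all large $L$, some $(\alpha,\delta)$-dense pattern has $c_T\le L^{-\theta}$.

For $\eta>3$, the conclusion of part 2 holds even with $\alpha=1$.

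*Proof.* For part 1, let $2^j\le T<2^{j+1}$. Pass the message through the heads of the first $1,2,\dots,2^j$ survivors, and then through those of the last $2^j,\dots,2,1$ survivors. By density, each step between intervals with order $2^i$ nodes has joint span $O(2^{i/\alpha})$. This includes the middle step, since $L\le(T/\delta)^{1/\alpha}$. By (3), the energy is at most a constant times

$$
\sum_{i\ge0}2^{i(\eta/\alpha-\kappa+\varepsilon)}.
$$

Since $\alpha>\alpha^*=\eta/\kappa$, this series converges for small $\varepsilon$.

For part 2, note that $1/\alpha^*=2/3+1/\eta$. We can therefore choose $q$ with $1/\alpha^*<q\le\min(1/\alpha,\,1+1/\eta)$. The tapered line is $(\alpha,\delta)$-dense for a fixed $\delta>0$. Since $\kappa-q\eta<0$, (10) gives the claim.

For $\eta>3$, delete the middle third of the nodes. This pattern is $(1,\delta)$-dense for a fixed $\delta>0$, and (5) gives $c_T\lesssim L^{3-\eta}$. ∎

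## VI. Conclusion

In this paper, we bounded the capacity of myopic and omniscient coding on arbitrarily spaced Gaussian lines with equal powers and phase-aligned gains. For $\eta\ge3$, formula (1) gives the low-power capacity for every view, up to a subpolynomial factor. For $2\le\eta<3$, cooperation has a polynomial cost, and we found its worst-case exponent. That exponent fixes both the view needed under independent failures and the number of survivors needed under arbitrary failures.

Some questions remain open. For $2\le\eta<3$, we have not determined the capacity of each individual line. We have not decided whether the low-power capacity stays bounded away from zero at the boundary cases $\eta=3$ and $\alpha=\alpha^*$. Our constant lower bounds concern the low-power limit. At fixed power, our results require $\eta>2$ and lose a further slowly growing factor.
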